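\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\IP}{\mathrm{P}}
\newcommand{\LP}{\mathrm{LP}}

\title{Sharp conditions for the redundancy of transitivity constraints\\ in the clique partitioning problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sukegawa showed that the standard formulation of the clique partitioning problem needs the transitivity constraint $x_{ij}+x_{jk}\le 1+x_{ik}$ only when $w_{ij}+w_{jk}\ge 0$, and conjectured that the condition $w_{ij}+w_{jk}-w_{ik}\ge 0$ also suffices.
We prove that it suffices to keep the constraints with $\alpha_k w_{ij}+\alpha_i w_{jk}-\beta_j w_{ik}\ge 0$, for any vertex parameters with $\alpha_v>0$ and $0\le\beta_v\le\alpha_v$.
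This proves the conjecture, strengthens Sukegawa's theorem, and extends both to the linear programming relaxation.
We also determine the strongest possible refinement of Sukegawa's condition in terms of the three weights of a constraint, and characterize all valid conditions on $w_{ij}+w_{jk}$ and $w_{ik}$.
Finally, we give a formulation that omits at least one third of the transitivity constraints on every instance without zero weights.
This fraction is asymptotically optimal for conditions that use only the weights and vertex labels of a constraint.
\end{abstract}

\section{Introduction}\label{intro}

\subsection{Clique partitioning problem}

An instance of the clique partitioning problem (\texttt{CPP}) consists of a complete graph $(V,E)$ on $V=\{1,\dots,n\}$, $n\ge3$, and weights $w\in\mathbb{R}^E$.
One seeks a partition of $V$, into any number of parts, that maximizes the weight of the edges inside the parts.
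The problem is NP-hard, and it contains correlation clustering~\cite{BBC} and modularity maximization as special cases.

Let $\T$ be the set of triples $(i,j,k)$ of distinct vertices, where $(i,j,k)$ and $(k,j,i)$ are identified.
We use $(i,j,k)$ as the name of the \emph{transitivity constraint} $x_{ij}+x_{jk}\le 1+x_{ik}$, and call $j$ its \emph{center} and $i,k$ its \emph{ends}.
For $\K\subseteq\T$, consider
\begin{align*}
\begin{array}{llll}
\IP(\K): &\text{max.} &\displaystyle w(x)=\sum_{\{i,j\}\in E} w_{ij}x_{ij}\\[3ex]
&\text{s.t.} & x_{ij}+x_{jk}\le 1+x_{ik} &\text{for all }(i,j,k)\in\K,\\
&& x\in\{0,1\}^E,
\end{array}
\end{align*}
and let $\LP(\K)$ be its relaxation to $x\in[0,1]^E$.
The program $\IP(\T)$ is the standard formulation of Gr\"otschel and Wakabayashi~\cite{GW}, in which $x_{ij}=1$ means that $i$ and $j$ share a part.
Its main drawback is its size, since $|\T|=3\binom n3$.

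We say that $\K$ is \emph{exact} if $\IP(\K)$ and $\IP(\T)$ have the same set of optimal solutions.
It is \emph{LP-exact} if the same holds for $\LP(\K)$ and $\LP(\T)$.

\subsection{Motivation}

Small exact sets can often be read off from the weights.
Dinh and Thai~\cite{DT} first did this for modularity maximization.
For general weights, Miyauchi and Sukegawa~\cite{MS} proved that the constraints with $w_{ij}\ge0$ or $w_{jk}\ge0$ suffice, both for the integer program and for its relaxation.
We denote their formulation by (RP).
Miyauchi, Sonobe and Sukegawa~\cite{MSS} made these inequalities strict at the price of a postprocessing step.
Koshimura et al.~\cite{KWSY} obtained smaller formulations by testing only one weight per constraint, selected by the numbering of the vertices.
Most recently, Sukegawa~\cite{S} proved that the constraints with
\begin{align}\label{frp}
w_{ij}+w_{jk}\ge0
\end{align}
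form an exact set.
The resulting formulation is called (FRP).
The proof is an induction using minimum cuts and contractions, and it concerns the integer program only.

The last section of~\cite{S} raises three questions.
\begin{enumerate}
\item[(Q1)] Do the constraints with $w_{ij}+w_{jk}-w_{ik}\ge0$ form an exact set? Experiments mentioned there suggest that they do.
\item[(Q2)] Can \eqref{frp} be replaced by a stronger condition?
\item[(Q3)] Can constraints be saved when most weights are positive? The general reductions above all rely on nonpositive weights.
\end{enumerate}

\subsection{Our contribution}

We answer all three questions.
Our main result is the following.

\begin{theorem}\label{main}
For each $v\in V$, choose numbers $\alpha_v>0$ and $0\le\beta_v\le\alpha_v$, and put
\begin{align*}
\sigma_{ijk}=\alpha_k w_{ij}+\alpha_i w_{jk}-\beta_j w_{ik}\qquad\text{for }(i,j,k)\in\T.
\end{align*}
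\begin{itemize}
\item[(a)] The set $\{t\in\T\mid\sigma_t\ge0\}$ is exact and LP-exact.
\item[(b)] The set $\K=\{t\in\T\mid\sigma_t>0\}$ preserves the optimal values of $\IP(\T)$ and $\LP(\T)$.
More precisely, any feasible solution $x$ of $\LP(\K)$ can be converted, in $O(n^4)$ arithmetic operations, into a feasible solution $y$ of $\LP(\T)$ with $w(y)\ge w(x)$.
If $x$ is integral, then so is $y$.
\end{itemize}
\end{theorem}

Taking $\alpha_v=1$ and $\beta_v=\theta$ for all $v$ shows that, for every $\theta\in[0,1]$, it suffices to keep the constraints with
\begin{align}\label{theta}
w_{ij}+w_{jk}\ge\theta\, w_{ik}.
\end{align}
The case $\theta=0$ is the theorem of~\cite{S}, with the additional conclusion that (FRP) loses nothing in the linear programming bound.
The case $\theta=1$ answers (Q1) affirmatively.
If $\theta>0$ is small enough for the given instance, then \eqref{theta} becomes
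\begin{align}\label{star}
w_{ij}+w_{jk}>0,\qquad\text{or}\qquad w_{ij}+w_{jk}=0\ \text{ and }\ w_{ik}\le0,
\end{align}
which is strictly stronger than \eqref{frp}.
Taking instead $\beta_v=0$ and $\alpha_v=\epsilon^v$ with a small $\epsilon>0$ shows that, for $i<k$, the constraint $(i,j,k)$ is needed only when $w_{jk}\ge0$.
This is a one-weight test of the type introduced in~\cite{KWSY}.

We next show that the conditions \eqref{theta} and \eqref{star} are sharp.
A \emph{local rule} decides whether to delete $(i,j,k)$ from the triple $(a,b,c)=(w_{ij},w_{jk},w_{ik})$ alone, and treats $(a,b,c)$ and $(b,a,c)$ alike.

\begin{theorem}\label{sharp}\leavevmode
\begin{itemize}
\item[(a)] Let $\theta\in[0,1]$. If a local rule deletes all triples with $a+b<\theta c$ and at least one triple with $a+b>\theta c$, then it increases the optimal value of $\IP(\T)$ on some instance with six vertices.
\item[(b)] A local rule that deletes all triples with $a+b<0$ is exact on every instance if and only if it keeps every constraint satisfying \eqref{star}.
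\end{itemize}
\end{theorem}

Thus \eqref{star} is the unique strongest local refinement of \eqref{frp}, which settles (Q2) for local rules.

For rules that depend on $a$ and $b$ only through their sum, we obtain a complete classification.
Given any $D\subseteq\mathbb{R}^2$, let $\K_D$ consist of the constraints with $(w_{ij}+w_{jk},\,w_{ik})\notin D$.
Define the cone
\[
Q=\{(s,c)\in\mathbb{R}^2\mid s\ge0,\ s\ge c\}.
\]

\begin{theorem}\label{class}\leavevmode
\begin{itemize}
\item[(a)] $\IP(\K_D)$ and $\IP(\T)$ have the same optimal value on every instance if and only if $D\subseteq\{(s,c)\mid s\le\theta c\}$ for some $\theta\in[0,1]$.
\item[(b)] $\K_D$ is exact on every instance if and only if no nonempty finite sum of points of $D$, with repetitions allowed, lies in $Q$.
\end{itemize}
\end{theorem}

In particular, the deletions allowed by \eqref{frp} and by (Q1) cannot be made simultaneously.
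The former allows $(-1,-4)\in D$ and the latter allows $(2,3)\in D$, but no $\theta$ accommodates both points.

Our answer to (Q3) uses the numbering of the vertices.
Let $h\in\{0,\dots,n\}$ be such that $w_{jk}>0$ whenever $h<j<k$; the choice $h=n$ is always possible.
The \emph{ordered formulation} (OP) contains, for all $i<j<k$ with $i\le h$, the constraints
\begin{align*}
x_{ij}+x_{jk}\le1+x_{ik}\quad\text{and}\quad x_{ik}+x_{jk}&\le1+x_{ij} &&\text{if } w_{jk}\ge0,\\
x_{ij}+x_{ik}&\le1+x_{jk} &&\text{if } w_{jk}\le0.
\end{align*}
For $h=n$, this is an example of a \emph{labeled local rule}, by which we mean a rule that may use $n$ and the labels $i,j,k$ as well as the three weights.
Let $m_+$, $m_-$ and $m_0$ be the numbers of edges of positive, negative and zero weight.

\begin{theorem}\label{order}\leavevmode
\begin{itemize}
\item[(a)] The constraint set of (OP) is exact and LP-exact.
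\item[(b)] If $m_0=0$, then (OP) has at most $2\binom n3$ transitivity constraints.
In general, a greedy numbering gives at most $(n-2)(2m_++m_-+3m_0)/3$ of them.
Alternatively, if $h$ vertices cover all nonpositive edges, numbering them first gives at most $3h\binom{n-1}2$.
\item[(c)] A labeled local rule that is exact on all instances with $m_0=0$ keeps at least $2\binom n3-\binom n2$ constraints when all weights equal $1$.
\end{itemize}
\end{theorem}

The main tool is pivoting, which Ailon, Charikar and Newman~\cite{ACN} introduced for approximating correlation clustering.
Charging the effect of a pivot to triangles is their idea, and choosing a pivot deterministically by averaging appears in van Zuylen and Williamson~\cite{vZW}.
We use the real-valued pivot of Cohen-Addad, Fan, Lee and de Mesmay~\cite{CFLM}, together with a variant that only decreases variables.
On $0$--$1$ vectors this variant deletes a cut, an operation already used in~\cite{S}.
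Our approach is to apply these operations to a solution of the reduced program and to compute a weighted sum of their effects exactly.
Mastrolilli~\cite{M} used vertex-based modifications in a similar spirit to remove constraints from a formulation of the feedback arc set problem.

Section~\ref{pre} defines the two operations, and Section~\ref{proof} proves Theorem~\ref{main}.
Theorems~\ref{sharp} and~\ref{class} are proved in Section~\ref{lower}.
Section~\ref{size} proves Theorem~\ref{order} and compares the sizes of the formulations.
Open problems are collected in Section~\ref{conc}.

\section{Preliminaries}\label{pre}

Because $\IP(\K)$ relaxes $\IP(\T)$, the set $\K$ is exact if and only if every optimal solution of $\IP(\K)$ satisfies all constraints in $\T$.
The same is true of LP-exactness and $\LP(\K)$.
Note also that a superset of an exact set is exact.

Let $x\in[0,1]^E$.
We put $d_{ij}=1-x_{ij}$ and $d_{ii}=0$, so that the constraint $(i,j,k)$ becomes the triangle inequality $d_{ik}\le d_{ij}+d_{jk}$.
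Its \emph{violation} is
\[
\nu_{ijk}=\nu_{ijk}(x)=\max\{0,\ d_{ik}-d_{ij}-d_{jk}\}.
\]
If $x$ is integral, we regard it as the graph with edge set $\{e\mid x_e=1\}$.
In that case, $\nu_{ijk}=1$ if $i,j,k$ is an induced path, and $\nu_{ijk}=0$ otherwise.

For a vertex $v$, define vectors $A_vx$ and $B_vx$ by $(A_vx)_{ij}=1-d^A_{ij}$ and $(B_vx)_{ij}=1-d^B_{ij}$, where
\begin{align*}
d^A_{ij}=\max\{d_{ij},\ |d_{vi}-d_{vj}|\},\qquad
d^B_{ij}=\min\{d^A_{ij},\ d_{vi}+d_{vj}\}.
\end{align*}
We call the $2n$ maps $A_v$ and $B_v$ \emph{moves}.
On a graph, $A_v$ deletes the edges leaving the closed neighborhood of $v$.
The move $B_v$, which is the pivot of~\cite{CFLM}, additionally turns this neighborhood into a clique.

\begin{observation}\label{obs}
The moves $A_v$ and $B_v$ map $[0,1]^E$ to $[0,1]^E$ and $\{0,1\}^E$ to $\{0,1\}^E$.
They do not change the variables of edges incident to $v$.
For distinct $i,j\ne v$,
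\begin{align}
(A_vx)_{ij}-x_{ij}&=-\nu_{vij}(x)-\nu_{vji}(x),\label{eqA}\\
(B_vx)_{ij}-(A_vx)_{ij}&=\nu_{ivj}(x).\label{eqB}
\end{align}
\end{observation}

\begin{proof}
The first two assertions follow from the definitions and $d_{vv}=0$.
Next,
\[
d^A_{ij}-d_{ij}=\max\{0,\ d_{vj}-d_{vi}-d_{ij},\ d_{vi}-d_{vj}-d_{ij}\}.
\]
At most one of the last two entries is positive, which gives \eqref{eqA}.
Finally, since $|d_{vi}-d_{vj}|\le d_{vi}+d_{vj}$,
\[
d^A_{ij}-d^B_{ij}=\max\{0,\ d^A_{ij}-d_{vi}-d_{vj}\}=\max\{0,\ d_{ij}-d_{vi}-d_{vj}\},
\]
which is \eqref{eqB}.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{proof}

\subsection{Strategy}

Fix $\alpha$, $\beta$ and $\sigma$ as in Theorem~\ref{main}.
We prove an inequality that holds no matter which constraints have been deleted.

\begin{proposition}\label{key}
Let $\K\subseteq\T$ be arbitrary, and let $x$ be an optimal solution of $\IP(\K)$ or of $\LP(\K)$. Then
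\[
\sum_{t\in\T}\sigma_t\,\nu_t(x)\ge0.
\]
\end{proposition}

Part (a) of the theorem follows at once.
If $\K=\{t\mid\sigma_t\ge0\}$, then every constraint $t$ violated by $x$ has $\sigma_t<0$.
A single violation would therefore make the sum negative.

\subsection{Outline}

We need two claims, which are proved in Section~\ref{claims}.
In both, $x\in[0,1]^E$ is arbitrary.

\begin{claim}\label{keep}
Every transitivity constraint satisfied by $x$ is satisfied by $A_vx$ and by $B_vx$.
Moreover, $A_vx$ satisfies all constraints with end $v$, and $B_vx$ satisfies all constraints with end or center $v$.
\end{claim}

\begin{claim}\label{ident}
We have
\begin{align}\label{eqid}
\sum_{v\in V}\Bigl[(\alpha_v-\beta_v)\bigl(w(A_vx)-w(x)\bigr)+\beta_v\bigl(w(B_vx)-w(x)\bigr)\Bigr]
=-\sum_{t\in\T}\sigma_t\,\nu_t(x).
\end{align}
\end{claim}

Let $x$ be as in Proposition~\ref{key}.
By Observation~\ref{obs} and Claim~\ref{keep}, every move takes $x$ to a feasible solution of the same program.
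Hence no move increases the objective value.
The coefficients $\alpha_v-\beta_v$ and $\beta_v$ are nonnegative, so the left-hand side of \eqref{eqid} is at most zero.
This proves Proposition~\ref{key}.

We turn to part (b).
Let $\K=\{t\mid\sigma_t>0\}$, and let $x$ be a feasible solution of $\LP(\K)$ that violates some $(i,j,k)\in\T$.
All violated constraints have $\sigma_t\le0$, so both sides of \eqref{eqid} are nonnegative.
Moves that fix $x$ contribute zero to the left-hand side.
By Claim~\ref{keep}, both $A_i$ and $B_i$ change $x$, and at least one of them has a positive coefficient because $\alpha_i>0$.
If every move that changes $x$ decreased the objective value, the left-hand side would thus be negative.
Therefore some move changes $x$ without decreasing the objective value.

We apply such a move, and repeat as long as some constraint in $\T$ is violated.
Feasibility for $\LP(\K)$ is maintained, and so is integrality if it holds initially.
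Once $A_v$ has been applied, all constraints with end $v$ hold from then on, by Claim~\ref{keep}.
By \eqref{eqA}, the move $A_v$ then fixes every later vector.
Likewise, once $B_v$ has been applied, it fixes every later vector by \eqref{eqA} and \eqref{eqB}.
Hence there are at most $2n$ rounds.
A round evaluates $2n$ moves at a cost of $O(n^2)$ operations each, which gives the bound $O(n^4)$.
This completes the proof of Theorem~\ref{main}.

\subsection{Proof of the claims}\label{claims}

\subsubsection{Claim~\ref{keep}}

For $B_v$, a version of this claim that treats the three inequalities of a triangle together is Lemma~2.2 of~\cite{CFLM}.
We need it for each inequality separately, and give a direct proof.

Write $r_i=d_{vi}$. For all distinct $i,j$, the definitions give
\begin{align}\label{sand}
|r_i-r_j|\le d^B_{ij}\le d^A_{ij},\qquad d^B_{ij}\le r_i+r_j.
\end{align}
Since the moves do not change the numbers $r_i$, these inequalities prove the second sentence of the claim.

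Now suppose that $d_{ik}\le d_{ij}+d_{jk}$.
We also have $|r_i-r_k|\le|r_i-r_j|+|r_j-r_k|$.
Both right-hand sides are at most $d^A_{ij}+d^A_{jk}$, and hence
\[
d^A_{ik}\le d^A_{ij}+d^A_{jk}.
\]
If $d^B_{ij}=d^A_{ij}$ and $d^B_{jk}=d^A_{jk}$, then the same inequality for $d^B$ follows from $d^B_{ik}\le d^A_{ik}$.
Otherwise we may assume by symmetry that $d^B_{ij}=r_i+r_j$.
Then \eqref{sand} yields
\[
d^B_{ij}+d^B_{jk}\ge(r_i+r_j)+(r_k-r_j)=r_i+r_k\ge d^B_{ik}.
\]

\subsubsection{Claim~\ref{ident}}

The summand for $v$ in \eqref{eqid} can be written as
$\alpha_v\bigl(w(A_vx)-w(x)\bigr)+\beta_v\bigl(w(B_vx)-w(A_vx)\bigr)$.
By Observation~\ref{obs}, it equals
\[
\sum_{\{p,q\}\in E:\ p,q\ne v}w_{pq}\bigl(-\alpha_v\nu_{vpq}-\alpha_v\nu_{vqp}+\beta_v\nu_{pvq}\bigr).
\]
When we sum over $v$, the violation $\nu_{ijk}=\nu_{kji}$ occurs exactly three times.
Its coefficient is $-\alpha_iw_{jk}$ for $v=i$, it is $-\alpha_kw_{ij}$ for $v=k$, and it is $\beta_jw_{ik}$ for $v=j$.
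These add up to $-\sigma_{ijk}$.

\section{Proofs of Theorems~\ref{sharp} and~\ref{class}}\label{lower}

\subsection{Strategy}

In the instances below, $V$ is divided into \emph{blocks}, and we specify only the weights between different blocks.
Each edge inside a block receives a weight larger than the sum of the absolute values of all specified weights.
A partition that splits a block is then worse than the partition into blocks, so optimal partitions split no block.
We may therefore restrict attention to $0$--$1$ vectors that equal $1$ inside every block.
We compare them by their \emph{outer value}, that is, the part of $w(x)$ coming from edges between blocks.
For blocks $I$ and $J$, let $w(I,J)$ be the total weight between them.

In each instance we exhibit such a vector $x$ that violates at least one constraint, but only deleted ones.
If its outer value is at least that of every partition splitting no block, then the rule is not exact.
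If it is strictly larger, then the rule increases the optimal value.

\subsection{Theorem~\ref{sharp}}

Let $(a,b,c)$ be a deleted triple, and put $s=a+b$.
We use three blocks $I$, $J=\{j,j'\}$ and $K$.
Each vertex $u\in I\cup K$ is assigned a number $p_u$, and for $i\in I$ and $k\in K$ we set
\[
w_{ij}=a-p_i,\qquad w_{ij'}=b-p_i,\qquad w_{jk}=b-p_k,\qquad w_{j'k}=a-p_k.
\]
Then $w(I,J)=\sum_{i\in I}(s-2p_i)$ and $w(J,K)=\sum_{k\in K}(s-2p_k)$.

Let $x$ be $0$ between $I$ and $K$, and $1$ elsewhere.
It violates exactly the constraints $(i,j,k)$ and $(i,j',k)$ with $i\in I$ and $k\in K$.
In both of them, the two weights on the left-hand side add up to $s-p_i-p_k$.
Both are therefore deleted if $s-p_i-p_k<\theta w_{ik}$.
They are also deleted if $p_i=p_k=0$ and $w_{ik}=c$, because their triples are then $(a,b,c)$ and $(b,a,c)$.

The outer value of $x$ is $w(I,J)+w(J,K)$.
The five partitions of the blocks have outer values
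\[
0,\quad w(I,J),\quad w(J,K),\quad w(I,K),\quad w(I,J)+w(J,K)+w(I,K).
\]
Thus $x$ is strictly better than all of them if
\begin{align}\label{signs}
w(I,J)>0,\qquad w(J,K)>0,\qquad w(I,K)<0,
\end{align}
and at least as good if these inequalities hold weakly.
For part (a), suppose that $s>\theta c$.

\paragraph{Case 1: $\theta>0$.}
Choose $\epsilon$ with $0<7\epsilon<s-\theta c$.
Let each of $I$ and $K$ have two vertices, with numbers $0$ and $s-\epsilon$.
For the four pairs $(i,k)$, the values of $s-p_i-p_k$ are $s$, $\epsilon$, $\epsilon$ and $2\epsilon-s$.
Set $w_{ik}$ to $c$, $2\epsilon/\theta$, $2\epsilon/\theta$ and $(3\epsilon-s)/\theta$, respectively.
Then all constraints violated by $x$ are deleted.
Moreover, \eqref{signs} holds, because
\[
w(I,J)=w(J,K)=2\epsilon,\qquad w(I,K)=c-\frac{s-7\epsilon}{\theta}<0.
\]

\paragraph{Case 2: $\theta=0$.}
Here $s>0$.
Let $K$ have one vertex with number $0$, and let $I$ have three vertices with numbers $0$, $0$ and $5s/4$.
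The values of $s-p_i-p_k$ are $s$, $s$ and $-s/4$.
Set $w_{ik}$ to $c$, $c$ and $-2c-1$, respectively.
Again all violated constraints are deleted.
We have $w(I,J)=s/2$, $w(J,K)=s$ and $w(I,K)=-1$, so \eqref{signs} holds.
Both instances have six vertices, and part (a) follows.

\medskip
In part (b), sufficiency holds because the constraints satisfying \eqref{star} form an exact set.
For necessity, Case~2 shows that no triple with $s>0$ may be deleted.
Suppose that a triple with $s=0$ and $c\le0$ is deleted.
Take $I=\{i\}$ and $K=\{k\}$ with $p_i=p_k=0$ and $w_{ik}=c$.
Then the inequalities \eqref{signs} hold weakly, so the rule is not exact.

\subsection{Theorem~\ref{class}}

Both necessity statements come from one construction.

\begin{claim}\label{path}
Let $(s_1,c_1),\dots,(s_m,c_m)\in D$ with $m\ge1$, and let $(S,C)$ be their sum.
If $(S,C)\in Q$, then $\K_D$ is not exact on some instance.
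If $(S,C)$ lies in the interior of $Q$, then $\IP(\K_D)$ has a larger optimal value than $\IP(\T)$ on some instance.
\end{claim}

\begin{proof}
In the interior case, choose $\epsilon>0$ with $S-m\epsilon>\max\{0,C\}$. Otherwise let $\epsilon=0$.
Put $S'=S-m\epsilon$, so that $S'\ge\max\{0,C\}$ in both cases.
We use four blocks $I=\{i_1,\dots,i_m\}$, $\{j\}$, $\{k\}$ and $L=\{l_1,\dots,l_m\}$, with
\[
w_{jk}=\epsilon,\qquad w_{i_rj}=w_{kl_r}=s_r-\epsilon,\qquad w_{i_rk}=w_{jl_r}=c_r\qquad(r=1,\dots,m).
\]
The weights between $I$ and $L$ are chosen so negative that any partition with $I$ and $L$ in one part has negative outer value.

Let $x$ be $1$ inside the blocks, between $I$ and $j$, on $\{j,k\}$, and between $k$ and $L$, and let it be $0$ elsewhere.
It violates exactly the constraints $(i_r,j,k)$ and $(j,k,l_r)$, which are deleted because $(s_r,c_r)\in D$.
Its outer value is $2S'+\epsilon\ge0$.

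Consider a partition of the blocks that separates $I$ from $L$.
If it also separates $j$ from $k$, then each of these two vertices contributes $0$, $S'$ or $C$, so the outer value is at most $2S'$.
If $j$ and $k$ are together, then the outer value is at most $\epsilon+\max\{0,S'+C\}$.
Both bounds are at most $2S'+\epsilon$, and both are strictly smaller in the interior case.
\end{proof}

\paragraph{Part (a).}
If $D\subseteq\{(s,c)\mid s\le\theta c\}$, then $\K_D$ contains every constraint with $w_{ij}+w_{jk}>\theta w_{ik}$.
The optimal value is then preserved by Theorem~\ref{main}(b).

Conversely, suppose that the optimal value is always preserved. We may assume that $D\ne\emptyset$.
If some convex combination of points of $D$ lay in the interior of $Q$, then so would one with rational coefficients.
Clearing denominators would give a sum of points of $D$ in the interior of $Q$, contrary to Claim~\ref{path}.
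By the separation theorem for convex sets, there are thus a nonzero linear function $\ell$ and a number $\gamma$ with $\ell\le\gamma$ on $D$ and $\ell\ge\gamma$ on $Q$.
As $Q$ is a cone, we have $\gamma\le0$ and $\ell\ge0$ on $Q$.
Hence $\ell$ is a nonnegative combination of $s$ and $s-c$.
After scaling, $\ell=s-\theta c$ with $\theta\in[0,1]$, and $\ell\le0$ on $D$.

\paragraph{Part (b).}
Necessity is contained in Claim~\ref{path}.
For sufficiency, suppose that an optimal solution $x$ of $\IP(\K_D)$ violates some constraint.
Let $(S,C)$ be the sum of the points $(w_{ij}+w_{jk},w_{ik})$ over all violated constraints $(i,j,k)$.
This is a nonempty sum of points of $D$.
Each violated constraint has $\nu_{ijk}=1$, since $x$ is integral.
Proposition~\ref{key} with $\alpha_v=1$ and $\beta_v=0$ gives $S\ge0$, and with $\alpha_v=\beta_v=1$ it gives $S-C\ge0$.
Hence $(S,C)\in Q$, contrary to the assumption on $D$.

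\section{Size of the Formulations}\label{size}

\subsection{Proof of Theorem~\ref{order}}

\paragraph{Part (a).}
For $h=n$, the assertion follows from Theorem~\ref{main} with $\alpha_v=\beta_v=\epsilon^v$ and a small $\epsilon>0$.
The following argument covers every admissible $h$.
Let $x$ be optimal for (OP) or for its relaxation, and suppose that it violates a constraint in $\T$.
Let $v$ be the smallest vertex occurring in a violated constraint.

Suppose first that $v\le h$.
The vector $B_vx$ is feasible by Observation~\ref{obs} and Claim~\ref{keep}, and
\[
w(B_vx)-w(x)=\sum_{v<j<k}w_{jk}\,(\nu_{jvk}-\nu_{vjk}-\nu_{vkj}).
\]
Violated constraints are absent from (OP).
Thus $\nu_{jvk}>0$ implies $w_{jk}>0$, while $\nu_{vjk}+\nu_{vkj}>0$ implies $w_{jk}<0$.
At least one of these violations is positive, so $w(B_vx)>w(x)$, a contradiction.

Suppose next that $v>h$.
Let $d^*_{ij}$ be the length of a shortest path from $i$ to $j$ under the edge lengths $d$.
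Then $0\le d^*\le d$, the vector $d^*$ satisfies all triangle inequalities, and it is integral if $d$ is.
In particular, $d^*\ne d$.
For $u\le h$, the inequality $d_{uk}\le d_{uj}+d_{jk}$ holds for all $j$ and $k$.
Induction along a path starting at $u$ therefore gives $d^*_{uk}=d_{uk}$.
Hence $d^*$ differs from $d$ only on edges inside $\{h+1,\dots,n\}$, and these have positive weight.
The vector $1-d^*$ is thus feasible and strictly better than $x$, again a contradiction.

\paragraph{Part (b).}
Let $\mu_e$ be $2$, $1$ or $3$ according as $w_e$ is positive, negative or zero.
A triple $i<j<k$ contributes $\mu_{jk}$ constraints if $i\le h$, and none otherwise.
This gives the first and the last bound.

For the remaining bound, assign the numbers $1,2,\dots,n$ in turn, each time to a vertex of largest $\mu$-weighted degree in the graph induced by the unnumbered vertices.
Let $M_r$ be the total $\mu$-weight of this graph when it has $r$ vertices.
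The chosen vertex has degree at least $2M_r/r$, so $M_{r-1}\le(r-2)M_r/r$.
It follows that $M_r\le M_n\binom r2/\binom n2$.
The number of constraints is therefore at most
\[
\sum_{r=2}^{n-1}M_r\le M_n\binom n3\Big/\binom n2=\frac{n-2}{3}\,(2m_++m_-+3m_0).
\]

\paragraph{Part (c).}
Let $\mathcal{D}$ be the set of constraints that the rule deletes when their three weights equal $1$.
We first show that there are no distinct $i,j,k,l$ with $(i,j,k),(j,k,l)\in\mathcal{D}$.
Otherwise, give weight $1$ to the five edges inside $\{i,j,k,l\}$ other than $\{i,l\}$, and weight $-2$ to every other edge of $E$.
The optimal value of $\IP(\T)$ is $3$.
The path $i,j,k,l$ also has value $3$, and it violates only $(i,j,k)$ and $(j,k,l)$.
Both are deleted, which contradicts exactness.

For a three-element set $U\subseteq V$, let $n_U\le3$ be the number of constraints of $\mathcal{D}$ with vertex set $U$.
To each pair of such constraints, assign the edge joining their centers.
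Different pairs on the same set receive different edges.
If an edge $\{j,k\}$ were assigned for two different sets $\{i,j,k\}$ and $\{j,k,l\}$, then $(i,j,k),(j,k,l)\in\mathcal{D}$, which we have excluded.
Hence $\sum_U\binom{n_U}2\le\binom n2$.
Since $n_U\le1+\binom{n_U}2$, we obtain $|\mathcal{D}|\le\binom n3+\binom n2$.
Subtracting this from $|\T|=3\binom n3$ completes the proof.

\subsection{Comparison}

Table~\ref{tab} lists the expected fraction of $\T$ that each exact formulation keeps when the weights are independent.
As in~\cite{S}, Random and Sparse refer to the uniform distributions on $\{-1,1\}$ and $\{-1,0,1\}$.
In Dense, a weight is $1$ with probability $0.9$ and $-1$ otherwise.
Each entry is calculated from the distribution of the three weights of a constraint.
We have not measured solver times.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Formulation & Random & Sparse & Dense\\
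\midrule
(RP)~\cite{MS} & $3/4$ & $8/9$ & $0.990$\\
One-weight test, cf.~\cite{KWSY} & $1/2$ & $2/3$ & $0.900$\\
(FRP)~\cite{S} & $3/4$ & $2/3$ & $0.990$\\
\midrule
Condition \eqref{theta} with $\theta=1$ & $1/2$ & $17/27$ & $0.828$\\
Condition \eqref{star} & $1/2$ & $5/9$ & $0.828$\\
(OP) with $h=n$ and a fixed numbering & $1/2$ & $2/3$ & $0.633$\\
\bottomrule
\end{tabular}
\caption{Expected fraction of the transitivity constraints kept by formulations that preserve the set of optimal solutions.}
\label{tab}
\end{table}

If a single optimal solution is enough, then ties can be deleted as well.
For rational weights, this is done in~\cite{S} by a perturbation, which leaves the constraints with $w_{ij}+w_{jk}>0$.
The corresponding fractions are $1/4$, $1/3$ and $0.81$.
Theorem~\ref{main}(b) gives the same constraint set for real weights without changing the objective, and it also repairs nonoptimal solutions.
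By Theorem~\ref{sharp}(a), no local rule that is valid for all weights can delete any further triple from this set.

\section{Concluding Remarks}\label{conc}

The condition of~\cite{S}, the condition conjectured there, and the one-weight test all follow from the identity \eqref{eqid}.
The same identity shows that they preserve the optimal solutions of the linear programming relaxation.

Two problems remain.
First, Theorem~\ref{class} treats rules that depend on $w_{ij}+w_{jk}$ and $w_{ik}$, and Theorem~\ref{sharp} treats arbitrary local refinements of \eqref{theta}.
We have not classified the valid local rules outside these two families.

Second, the bound of Theorem~\ref{order}(c) applies to labeled local rules only, and (OP) with a small $h$ shows that global information can help.
There is, however, a limit to this help.
Let $n=2m$, split $V$ into two halves, and use weight $1$ between the halves and $-n^2$ inside them.
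The optimal value is $m$.
Any path of two positive edges, together with $m-2$ disjoint positive edges on the other vertices, also has value $m$ and violates just one constraint.
Every exact set thus contains all $m^2(m-1)=(1/4-o(1))|\T|$ such constraints.
For instances without zero weights, the worst-case fraction of $\T$ needed by an exact set therefore lies asymptotically between $1/4$ and $2/3$.
Its value is open.

\begin{thebibliography}{99}

\bibitem{ACN}
N.~Ailon, M.~Charikar, A.~Newman.
Aggregating inconsistent information: ranking and clustering.
\emph{Journal of the ACM} 55(5) (2008), Article 23.

\bibitem{BBC}
N.~Bansal, A.~Blum, S.~Chawla.
Correlation clustering.
\emph{Machine Learning} 56 (2004), 89--113.

\bibitem{CFLM}
V.~Cohen-Addad, C.~Fan, E.~Lee, A.~de Mesmay.
Fitting metrics and ultrametrics with minimum disagreements.
In \emph{Proceedings of FOCS 2022}; arXiv:2208.13920.

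\bibitem{DT}
T.~N.~Dinh, M.~T.~Thai.
Toward optimal community detection: from trees to general weighted networks.
\emph{Internet Mathematics} 11 (2015), 181--200.

\bibitem{GW}
M.~Gr\"otschel, Y.~Wakabayashi.
A cutting plane algorithm for a clustering problem.
\emph{Mathematical Programming} 45 (1989), 59--96.

\bibitem{KWSY}
M.~Koshimura, E.~Watanabe, Y.~Sakurai, M.~Yokoo.
Concise integer linear programming formulation for clique partitioning problems.
\emph{Constraints} 27 (2022), 99--115.

\bibitem{M}
M.~Mastrolilli.
The feedback arc set problem with triangle inequality is a vertex cover problem.
arXiv:1111.4299, 2011.

\bibitem{MSS}
A.~Miyauchi, T.~Sonobe, N.~Sukegawa.
Exact clustering via integer programming and maximum satisfiability.
In \emph{Proceedings of AAAI 2018}, 1387--1394.

\bibitem{MS}
A.~Miyauchi, N.~Sukegawa.
Redundant constraints in the standard formulation for the clique partitioning problem.
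\emph{Optimization Letters} 9 (2015), 199--207.

\bibitem{S}
N.~Sukegawa.
On the redundancy of transitivity constraints in the clique partitioning problem.
arXiv:2605.01481, 2026.

\bibitem{vZW}
A.~van Zuylen, D.~P.~Williamson.
Deterministic pivoting algorithms for constrained ranking and clustering problems.
\emph{Mathematics of Operations Research} 34 (2009), 594--620.

\end{thebibliography}

\end{document}
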